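# Diverse Kernels and Matrix Multiplication: Limits of Aggregated HSIC Tests under Local Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

HSIC-DUAL tests independence by learning $c$ product kernels, whitening their statistics, and keeping the coordinates whose signs agree with a training sample. We ask how much it can gain over the best single kernel when an oracle chooses the kernels and signs. We consider local alternatives on finite alphabets of arbitrary size, unregularized whitening, and error probabilities equal to a sufficiently small constant. We prove that the sample size falls by a factor of at most $O(c^{3/4})$, with or without sign selection. From fast matrix multiplication algorithms we construct alternatives and kernels for which it falls by $\Omega(c^{0.697})$, and by $c^{3/4-o(1)}$ if the matrix multiplication exponent $\omega$ equals $2$. Lowering our exponent $3/4$ would therefore prove $\omega>2$. In the same setting, the largest gain is $\Theta(c^{1/2})$ for weighted sums of HSIC statistics and $\Theta(c)$ for quadratic forms with a freely chosen positive semidefinite matrix.

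## 1 Introduction

The Hilbert–Schmidt Independence Criterion (HSIC) measures dependence using one kernel on each variable [1]. Its power depends on these kernels, so practical tests learn them, combine several of them, or do both. The DUAL test of Zhou, Tian, Peng, Lei, Schrab, Sutherland and Liu [2] does both. It learns a pool of kernels, whitens their statistics by the null covariance matrix, discards the coordinates whose signs disagree with the training sample, and sums the remaining squares. Its authors prove validity and, under an assumption on the signs, consistency. They also report substantial empirical gains. We study how large the gains can be.

**Related works.** Mahalanobis aggregation is due to Chatterjee and Bhattacharya [3], who analyze it for two-sample testing, including under local alternatives. DUAL's sign vector builds on [4], and its HSIC estimator comes from [5]. Albert et al. [6] obtain adaptive rates over smoothness classes by aggregating bandwidths. Kernel combinations for local alternatives are studied in [7], and methods for learning one HSIC kernel in [8, 9]. Xu, Liu and Sutherland [9] also compare learned HSIC with tests based on an unrestricted function of both variables. We know of no earlier bound, in terms of the number of kernels, on what an optimally chosen pool can achieve. Fast matrix multiplication has been used to reduce the *running time* of finding correlations [10, 11]. Here it reduces the *sample size* of a test.

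**Motivations.** A pool of kernels protects against choosing one kernel badly. In local two-sample testing an oracle has little other use for a pool, because a rank-one kernel built from the optimal witness function (see [12]) is already optimal up to a constant. HSIC is different, since its kernel must be a product. Dependence spread over many pairs of features can escape every product kernel. Additional kernels then help even when the distribution is known, and the rule that combines them matters.

**Contributions.** We bound the gain of four aggregation rules, for local alternatives on finite alphabets and small constant error probabilities. In the table, the gain is the largest factor by which $c$ kernels can reduce the sample size of the best single kernel. The last column concerns $r$ equal canonical correlations on sufficiently large alphabets.

| Rule | Largest gain | Kernels needed for constant-factor optimality |
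|---|---|---|
| Weighted sum | $\Theta(c^{1/2})$ | $\Theta(r^2)$ |
| Mahalanobis or DUAL | $\Omega(c^{0.697})$ and $O(c^{3/4})$ | $\Omega(r^{4/3})$ and $O(r^{1.434})$ |
| The same, if $\omega=2$ | $c^{3/4-o(1)}$ | $r^{4/3+o(1)}$ |
| Free quadratic form | $\Theta(c)$ | $\Theta(r)$ |

Thus DUAL can beat every weighted sum of equally many kernels by a power of $c$. Changing its quadratic form can gain a further power of $c$, which no improvement in kernel learning can supply.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Euclidean or Frobenius inner products and norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{L^p}$ for moments. The operator $\Gamma\otimes\Lambda$ acts on matrices by $Z\mapsto\Gamma Z\Lambda^T$. We call it a *product*.

**Local alternatives.** Let $\mathbb U_x,\mathbb U_y$ have full support on finite sets $\mathcal X,\mathcal Y$. Let the coordinates of $u(x)$ and $v(y)$ be orthonormal bases of the centered functions in $L^2(\mathbb U_x)$ and $L^2(\mathbb U_y)$. For a fixed matrix $\Theta$, the test sample consists of $2n$ independent draws from
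$$
\mathbb U_x(x)\,\mathbb U_y(y)\left(1+n^{-1/2}u(x)^T\Theta v(y)\right),
$$
and $n\to\infty$. The canonical correlations are the singular values of $\Theta/\sqrt n$. The largest is the maximal correlation $\rho$, so $n\rho^2=\|\Theta\|_{\rm op}^2$.

**HSIC statistics.** Let $\gamma_a,\ell_a$, $a\le c$, be positive semidefinite kernels on $\mathcal X,\mathcal Y$. Each pair counts as one kernel. With $x,x'$ independent, put $\Gamma_a=\mathbb E[\gamma_a(x,x')u(x)u(x')^T]$. Define $\Lambda_a$ in the same way from $\ell_a$ and $v$, and put $K_a=\Gamma_a\otimes\Lambda_a$. Expanding the kernels in these bases shows that the estimator of [2, 5] is
$$
U_a=\binom n2^{-1}\sum_{i<j}\langle\xi_i,K_a\xi_j\rangle,\qquad
\xi_i=\tfrac12\big(u(x_i)-u(x_{i+n})\big)\big(v(y_i)-v(y_{i+n})\big)^T. \tag{1}
$$
The limiting null covariance of $nU=(nU_a)_a$ is $\Sigma_{ab}=2\langle K_a,K_b\rangle$. As in [2], it is estimated by
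$$
\widehat\Sigma_{ab}=n^2\binom n2^{-2}\sum_{i<j}\langle\xi'_i,K_a\xi'_j\rangle\langle\xi'_i,K_b\xi'_j\rangle .
$$
The $\xi_i'$ are formed after resampling the $x$'s and the $y$'s separately, with replacement.

**Aggregation rules.** We consider four statistics $\mathcal T$.

- **(S)** Weighted sum: $n\,w^TU$, with $w\in\mathbb R^c$.
- **(M)** Mahalanobis: $\|\widehat\Sigma^{-1/2}nU\|^2$.
- **(D)** DUAL: $\|(F\odot\widehat\Sigma^{-1/2}nU)_+\|^2$, with $F\in\{-1,1\}^c$.
- **(Q)** Free quadratic form: $n^2U^T\Omega U$, with $\Omega\succeq0$.

The product and positive part in (D) are coordinatewise, and this form of DUAL is given in [2, Appendix A.2]. For (M) and (D), we require $\Sigma$ to be nonsingular and add no ridge.

The kernels, $w$, $F$ and $\Omega$ may depend on $n$, on the true distribution, and on a training sample of any size. They need only be independent of the test sample.

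**Calibration and detection.** The wild bootstrap multiplies the $\xi_i$ in (1) by independent random signs, giving $\mathcal T^1,\dots,\mathcal T^B$. The test rejects if $\mathcal T$ exceeds the $\lceil(1-\alpha)(B+1)\rceil$-th smallest of these values. We fix $\alpha$ and $B\ge1/\alpha$. A sequence of tests *detects* $\Theta$ if the lower limit of its power is at least $1-\alpha$.

**The Gaussian limit.** Let $G$ be a matrix of independent standard normal entries. A *frame* is an orthonormal tuple $(A_a)$ of symmetric operators on the space of such matrices. It is *$c$-admissible* if it is a limit of frames that each lie in the span of $c$ products of symmetric matrices. Write
$$
q_a(Z)=\frac{\langle Z,A_aZ\rangle-\operatorname{tr}A_a}{\sqrt2},\qquad M=\sum_aA_a^2 .
$$
Appendix A shows that the four rules reduce, respectively, to
$$
T=q_1,\qquad T=\sum_{a=1}^cq_a^2,\qquad T=\sum_{a=1}^c(q_a)_+^2,\qquad T=\sum_aw_aq_a^2, \tag{2}
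$$
for a $c$-admissible frame. In the last case $w_a\ge0$ and $\max_aw_a=1$. The observed statistic becomes $T(G+\Theta)$, and the bootstrap values become independent copies of $T(G)$.

## 3 Motivation

This section explains the exponents informally. Let $\Theta_{r,\mu}$ have its first $r$ diagonal entries equal to $\mu/\sqrt r$ and all other entries zero. Given $Z=G+\Theta_{r,\mu}$, the likelihood ratio test uses
$$
z=r^{-1/2}\sum_{j\le r}Z_{jj}\sim\mathcal N(\mu,1).
$$
A weighted sum of HSIC statistics is quadratic in $Z$. It needs about $r^2$ products to imitate $z^2$.

**Squaring offers another way to see the signal.** Add $m$ rows and $m$ columns of pure noise, and consider
$$
q_{il}=\frac1{\sqrt2}\Big(z\,Z_{r+i,r+l}+r^{-1/2}\sum_{j\le r}Z_{r+i,j}Z_{j,r+l}\Big),\qquad i,l\le m. \tag{3}
$$
Each of these forms is a sum of $r$ products. Its mean is zero, but its variance is $1+\mu^2/2$. Together they raise the Mahalanobis statistic by $m^2\mu^2/2$ on average. That statistic fluctuates by at least order $\sqrt c$, so we need $c\lesssim m^4$.

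**The forms can share kernels.** Building each form separately costs $c=m^2r$, which again leads to $c\approx r^2$. However, the $m^2$ operators in (3) have the same structure as the entries of the product of an $m\times r$ matrix and an $r\times m$ matrix. A fast multiplication algorithm obtains them all as linear combinations of fewer products. Whitening makes these linear combinations available automatically. If about $mr$ products suffice, we can take $m=r^{1/3}$ and $c=r^{4/3}$.

## 4 Lower Bounds for Aggregated Tests

**Theorem 1.** *There are absolute constants $\alpha_0,\delta>0$ with the following property. In the setting of Section 2, let $\alpha\le\alpha_0$, and suppose a test with at most $c$ kernels detects $\Theta$. Then*
$$
n\rho^2=\|\Theta\|_{\rm op}^2\ \ge\
\begin{cases}
\delta\,c^{-1/2}&\text{for (S)},\\
\delta\,c^{-3/4}&\text{for (M) and (D)},\\
\delta\,c^{-1}&\text{for (Q)}.
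\end{cases}
$$

The bound holds for each individual $\Theta$. Its constants do not depend on the alphabets, the marginals or the kernels. The proof compares the change in $T$ with its null fluctuations. The first lemma controls the change.

**Lemma 2.** *For every $c$-admissible frame, every $\Theta$, and $M_w=\sum_aw_aA_a^2$ with $w_a\ge0$:*

1. $\sum_a\langle\Theta,A_a\Theta\rangle^2\le c\,\|\Theta\|_{\rm op}^4$;
2. $\langle\Theta,M_w\Theta\rangle\le c\,\|M_w\|\,\|\Theta\|_{\rm op}^2$;
3. $\langle\Theta,M\Theta\rangle\le4c\,\|M\|_{\rm op}^{1/2}\,\|\Theta\|_{\rm op}^2$.

Part 3 produces the exponent $3/4$, because $2c\|M\|_{\rm op}^{1/2}\le c^{3/4}(\sqrt c+\|M\|)$. The next lemma identifies the last factor as the scale of DUAL's null fluctuations.

**Lemma 3.** *There is an absolute constant $\kappa>0$ such that, for every frame with $c$ elements, $T=\sum_a(q_a(G))_+^2$ and $N=\sqrt c+\|M\|$ satisfy*
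$$
\operatorname{Var}T\ge\kappa N^2,\qquad\|T-\mathbb ET\|_{L^4}\le N/\kappa .
$$

**Remark 1.** The analysis of selection in [2, Example 1] assumes independent whitened coordinates. In general they are only uncorrelated, and their squared positive parts may have negative covariances. Lemma 3 shows that no choice of kernels or signs can use this to reduce the order of the fluctuations.

## 5 Diverse Kernels from Fast Matrix Multiplication

Let $E_{ij}$ denote the matrix units. The real tensor rank $R(m,p)$ of multiplying an $m\times p$ matrix by a $p\times m$ matrix is the least number of elementary tensors in $\mathbb R^{m\times p}\otimes\mathbb R^{m\times p}$ whose span contains every $\sum_{j\le p}E_{ij}\otimes E_{lj}$ [13]. Put
$$
\omega(k)=\inf\{\beta:R(m,\lfloor m^k\rfloor)=O(m^\beta)\},\qquad k_*=\sup\{k:\omega(k)<4\}.
$$
The function $\omega(k)$ is nondecreasing and convex [14], and $\omega=\omega(1)$. For $k\ge1$, counting inputs and splitting into square blocks give $k+1\le\omega(k)\le k-1+\omega$. Hence $5-\omega\le k_*\le3$.

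Le Gall and Urrutia [15, Table 3] prove $\omega(2.5)\le3.721503$ and $\omega(3)\le4.199712$. By convexity, $\omega(2.79)<4$, so $k_*\ge2.79$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $B\ge1/\alpha$. There is a constant $\mu=\mu(\alpha,B)$ such that the following holds for every $k\in[1,k_*)$ and every sufficiently large multiple $r$ of $3$. On suitable finite alphabets with uniform marginals, $\Theta_{r,\mu}$ is detected by*

1. *rule (S) with at most $4r^2$ kernels;*
2. *rule (M), and rule (D) with any sign vector, with at most $16r^{4/k}$ kernels;*
3. *rule (Q) with at most $4r$ kernels.*

*The kernels are strictly positive definite and do not depend on $n$.*

For $\alpha\le1/4$, these tests have optimal sample size up to a constant among all tests. Indeed, the $\chi^2$-divergence of the test sample from the null is at most $e^{2\|\Theta\|^2}-1$, so detection requires $\|\Theta\|$ to exceed an absolute constant, and $\|\Theta_{r,\mu}\|=\mu$.

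To compare with one kernel, take the rank-one kernels of the top canonical pair. Their limiting statistic is $\mathcal N(\|\Theta\|_{\rm op},1)^2-1$, which detects $\Theta$ once $n\rho^2$ exceeds a constant. By Theorem 1, this is the best possible order for $c=1$. We therefore define the *gain* of a rule as
$$
g(c)=\sup\big\{\|\Theta\|_{\rm op}^{-2}:\ \text{the rule can detect }\Theta\text{ with at most }c\text{ kernels}\big\},
$$
where the supremum also ranges over finite alphabets and marginals.

**Corollary 5.** *Fix $\alpha\le\alpha_0$ and $B\ge1/\alpha$. As $c\to\infty$,*
$$
g_{\rm S}(c)\asymp c^{1/2},\qquad c^{k_*/4-o(1)}\le g_{\rm M}(c),\,g_{\rm D}(c)\le c^{3/4}/\delta,\qquad g_{\rm Q}(c)\asymp c .
$$
*Here $k_*/4\ge0.6975$, and $k_*/4=3/4$ if $\omega=2$.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, use $\|\Theta_{r,\mu}\|_{\rm op}^{-2}=r/\mu^2$ with the largest $r$ that Theorem 4 allows. ∎

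The last column of the table in Section 1 follows from Theorems 1 and 4 in the same way.

**Remark 2.** Strassen's algorithm [16] already gives the exponent $(5-\log_27)/4>0.548$, which separates DUAL from all weighted sums. Better multiplication bounds transfer directly. For example, the bound $\omega\le9/4$ announced in [17], together with $\omega(4)\le5.171210$ [15] and convexity, gives $0.699$. Our stated results do not use [17].

## 6 Conclusions

Under local alternatives on finite alphabets and at small constant error probabilities, $c$ kernels reduce the sample size of HSIC-DUAL by at most $O(c^{3/4})$, however they are learned. This exponent is exact if $\omega=2$. Unconditionally, a gap remains between $0.697$ and $0.75$, and we do not prove that $k_*/4$ is the true exponent.

The construction is an existence result. It uses large alphabets and ill-conditioned kernels, and we do not claim that gradient training finds it. The bounds let $n\to\infty$ with the alphabets and $c$ fixed. They do not cover ridge-regularized whitening or aggregation by multiple testing.

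## References

[1] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf, and A. J. Smola. A kernel statistical test of independence. *NeurIPS*, 2007.

[2] Z. Zhou, X. Tian, L. Peng, C. Lei, A. Schrab, D. J. Sutherland, and F. Liu. DUAL: Learning diverse kernels for aggregated two-sample and independence testing. *NeurIPS*, 2025. arXiv:2510.11140.

[3] A. Chatterjee and B. B. Bhattacharya. Boosting the power of kernel two-sample tests. *Biometrika*, 112(1), 2025.

[4] Z.-J. Zhou, J. Ni, J.-H. Yao, and W. Gao. On the exploration of local significant differences for two-sample test. *NeurIPS*, 2023.

[5] A. Schrab, I. Kim, B. Guedj, and A. Gretton. Efficient aggregated kernel tests using incomplete U-statistics. *NeurIPS*, 2022.

[6] M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 50(2), 2022.

[7] W.-Y. Hua, P. Reiss, and D. Ghosh. Optimal kernel combination for test of independence against local alternatives. arXiv:1409.3636, 2014.

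[8] Y. Ren, Y. Xia, H. Zhang, J. Guan, and S. Zhou. Learning adaptive kernels for statistical independence tests. *AISTATS*, 2024.

[9] N. Xu, F. Liu, and D. J. Sutherland. Learning representations for independence testing. *TMLR*, 2026. arXiv:2409.06890.

[10] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

[11] J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. *FOCS*, 2023.

[12] J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. A witness two-sample test. *AISTATS*, 2022.

[13] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[14] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

[15] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA*, 2018. arXiv:1708.05622.

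[16] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

[17] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

[21] C. F. Van Loan and N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.

# Appendix

## A Asymptotic Theory for Learned Kernels

Gaussian limits for fixed kernels are standard [2, 3]. We need a version in which the kernels may change with $n$ and become nearly dependent.

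**Lemma 6.** *Fix $\Theta$, a rule, and a deterministic sequence of choices of $c$ kernels, weights and signs. Every subsequence has a further subsequence along which either $\mathcal T\equiv0$ or, after a common positive rescaling,*
$$
(\mathcal T,\mathcal T^1,\dots,\mathcal T^B)\xrightarrow{d}\big(T(G+\Theta),T(G^1),\dots,T(G^B)\big).
$$
*Here $T$ is as in (2), and $G^1,\dots,G^B$ are independent copies of $G$. For (M) and (D) with fixed kernels, the frame is a basis of $\operatorname{span}(K_a)$.*

*Proof.* Regard matrices as vectors and put $H_n=(n-1)^{-1}\sum_{i\ne j}\xi_i\xi_j^T$. Then $nU_a=\langle K_a,H_n\rangle$. The $\xi_i$ are bounded and independent, with mean $\Theta/\sqrt n$ and covariance tending to $I$. The central limit theorem and the law of large numbers give
$$
H_n\xrightarrow{d}(G+\Theta)(G+\Theta)^T-I .
$$
The bootstrap versions converge jointly with it to $G^b(G^b)^T-I$, since the signed sums are centered and uncorrelated with each other and with the original sum. This convergence does not involve the kernels.

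For (S), normalize $\sum_aw_aK_a$. For (Q), the statistic is a positive semidefinite quadratic form in the projection of $H_n$ on $\operatorname{span}(K_a)$. Diagonalize this form and divide by its largest eigenvalue.

For (M) and (D), we have $\widehat\Sigma_{ab}=\beta_n(K_a,K_b)$, where $\beta_n$ is a random bilinear form on the finite-dimensional space of symmetric operators. The form $\beta_n$ does not involve the kernels. Given the test sample, the $\xi'_i$ are bounded and independent, and their second moment operator tends to $I$ in probability. The law of large numbers for bounded U-statistics gives $\beta_n\to2\langle\cdot,\cdot\rangle$ in probability. Thus
$$
(1-\epsilon_n)^2\Sigma\preceq\widehat\Sigma\preceq(1+\epsilon_n)^2\Sigma
$$
with probability tending to one, for some $\epsilon_n\to0$ independent of the kernels.

Let $P=\widehat\Sigma^{-1/2}\Sigma^{1/2}$. On this event $\|P\|^2\le c(1-\epsilon_n)^{-2}$. Operator monotonicity of the square root gives $\operatorname{tr}P\ge c(1+\epsilon_n)^{-1}$. Hence $\|P-I\|^2=\|P\|^2-2\operatorname{tr}P+c\to0$, and
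$$
F\odot\widehat\Sigma^{-1/2}nU=\big(\langle A_a,H_n\rangle/\sqrt2\big)_a+o_P(1),\qquad A_a=\sqrt2F_a\sum_b(\Sigma^{-1/2})_{ab}K_b .
$$
These $A_a$ are orthonormal. The same expansion holds for the bootstrap, and for (M) with all $F_a=1$.

In each case the frames and normalized weights lie in a compact set. Pass to a convergent subsequence and apply the continuous mapping theorem. ∎

## B Detailed Proofs

Unless stated otherwise, $C$ denotes an absolute constant. We use the following facts about a standard Gaussian vector $G$.

- **Hypercontractivity** [18]. The $L^1$, $L^2$ and $L^4$ norms of a polynomial of degree at most $4$ agree up to absolute constants.
- **Small balls** [19]. If $q$ is quadratic and $\mathbb Eq^2=1$, then $\Pr(|q|\le t)\le C\sqrt t$.
- **Poincaré inequalities** [20]. We have $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. For scalar or vector-valued $f$, we also have $\|f-\mathbb Ef\|_{L^4}\le C\|\nabla f\|_{L^4}$, with Frobenius norms inside.
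- **Wiener chaos** [18]. Write $I_{2j}(A_1,\dots,A_j)$ for the multiple Wiener–Itô integral of the tensor product of $A_1,\dots,A_j$. Thus $I_2(A)=\langle G,AG\rangle-\operatorname{tr}A$. Integrals of different orders are orthogonal. An integral of order $k$ has $L^2$ norm at most $\sqrt{k!}$ times the norm of its tensor.

For symmetric $A,A'$, the product formula for these integrals gives
$$
I_2(A)^2=I_4(A,A)+4I_2(A^2)+2\|A\|^2, \tag{4}
$$
$$
I_4(A,A)I_2(A')=I_6(A,A,A')+8I_4(A,AA')+4\langle A,A'\rangle I_2(A)+8I_2(AA'A). \tag{5}
$$

### B.1 Proof of Lemma 2

By continuity, assume that the frame lies in the span of $c$ products $\Gamma_a\otimes\Lambda_a$.

Any sum $K$ of $J$ products has a singular value decomposition $K=\sum_{j\le J}\sigma_jP_j\otimes Q_j$, with orthonormal families $(P_j)$ and $(Q_j)$. This is the operator Schmidt decomposition; see [21]. Since
$$
|\langle\Theta,P_j\Theta Q_j^T\rangle|\le\|\Theta Q_j\|\,\|P_j\Theta\|\le\|\Theta\|_{\rm op}^2,
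$$
Cauchy–Schwarz gives
$$
|\langle\Theta,K\Theta\rangle|\le\sqrt J\,\|K\|\,\|\Theta\|_{\rm op}^2 .
$$
Taking $K=\sum_a\langle\Theta,A_a\Theta\rangle A_a$ and $J=c$ proves part 1. The operator $M_w$ is a combination of the $c^2$ products $\Gamma_a\Gamma_b\otimes\Lambda_a\Lambda_b$, which proves part 2.

For a space of symmetric matrices, the sum of the squares of an orthonormal basis does not depend on the basis. Let $M_x$ and $M_y$ be these sums for $\operatorname{span}(\Gamma_a)$ and $\operatorname{span}(\Lambda_a)$. Both are positive semidefinite with trace at most $c$. Completing the frame to a basis of the tensor product of the two spans shows that
$$
M\preceq M_x\otimes M_y .
$$
Let $P$ project onto the top $j$ eigenvectors of $M_x$, with $P=I$ if $j$ exceeds the dimension. The remaining eigenvalues are at most $c/(j+1)$. For $\Theta_1=P\Theta$ and $\Theta_2=(I-P)\Theta$, we get
$$
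\langle\Theta_1,M\Theta_1\rangle\le j\,\|M\|_{\rm op}\|\Theta\|_{\rm op}^2,\qquad
\langle\Theta_2,M\Theta_2\rangle\le\operatorname{tr}(\Theta_2^TM_x\Theta_2M_y)\le\frac{c^2}{j+1}\|\Theta\|_{\rm op}^2 .
$$
With $j=\lfloor c\|M\|_{\rm op}^{-1/2}\rfloor$, both bounds are at most $c\|M\|_{\rm op}^{1/2}\|\Theta\|_{\rm op}^2$. The triangle inequality for the seminorm defined by $M$ proves part 3. ∎

### B.2 Proof of Lemma 3

Write $\phi(t)=t_+^2$. We first compute two Hermite coefficients of one summand.

Let $A$ be symmetric with $\|A\|=1$ and eigenvalues $\lambda_i$, and let $q=I_2(A)/\sqrt2$. Let $\mathsf E,\mathsf E'$ be standard exponential variables, independent of each other and of $G$. Put
$$
\pi(\lambda,\lambda')=\Pr\big(q+\sqrt2\lambda\mathsf E+\sqrt2\lambda'\mathsf E'>0\big).
$$

**Lemma 7.** *For a unit vector $w$ with coordinates $w_i$ in an eigenbasis of $A$,*
$$
\mathbb E\,\phi(q)\mathrm{He}_2(\langle w,G\rangle)=\sqrt2\,\langle w,Aw\rangle\,\mathbb E\phi'(q)+4\sum_iw_i^2\lambda_i^2\,\pi(\lambda_i,0), \tag{6}
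$$
$$
\mathbb E\,\phi(q)\mathrm{He}_4(\langle w,G\rangle)=12\sum_{i,j}w_i^2w_j^2\lambda_i\lambda_j\,\pi(\lambda_i,\lambda_j). \tag{7}
$$
*For $|\lambda|,|\lambda'|\le1$, we have $\pi(\lambda,\lambda')\ge\kappa_0$ for an absolute constant $\kappa_0>0$, and*
$$
|\pi(\lambda,\lambda')-\pi(0,0)|\le C(|\lambda|+|\lambda'|)^{1/2}.
$$

*Proof.* The characteristic function of a noncentral Gaussian square gives
$$
\mathbb Ee^{\mathrm i\tau q(G+tw)}=\mathbb Ee^{\mathrm i\tau q(G)}\cdot\exp\Big(t^2\sum_jw_j^2\frac{\mathrm i\tau\lambda_j/\sqrt2}{1-\sqrt2\,\mathrm i\tau\lambda_j}\Big).
$$
The factor $(1-\sqrt2\,\mathrm i\tau\lambda)^{-1}$ is the characteristic function of $\sqrt2\lambda\mathsf E$. Compare powers of $t$ with the expansion $\mathbb Ef(G+tw)=\sum_k\frac{t^k}{k!}\mathbb E[f(G)\mathrm{He}_k(\langle w,G\rangle)]$. For $\psi(x)=e^{\mathrm i\tau x}$ this yields
$$
\mathbb E\,\psi(q)\mathrm{He}_2=\sqrt2\sum_iw_i^2\lambda_i\,\mathbb E\psi'(q+\sqrt2\lambda_i\mathsf E),
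$$
$$
\mathbb E\,\psi(q)\mathrm{He}_4=6\sum_{i,j}w_i^2w_j^2\lambda_i\lambda_j\,\mathbb E\psi''(q+\sqrt2\lambda_i\mathsf E+\sqrt2\lambda_j\mathsf E').
$$
Fourier inversion extends these identities to Schwartz functions. Mollification and truncation extend them to $\phi$, because the variables have no atoms and have all moments. Now use $\phi''=2\cdot\mathbf 1_{(0,\infty)}$ and the identity $\mathbb E\phi'(x+s\mathsf E)=\phi'(x)+s\,\mathbb E\phi''(x+s\mathsf E)$. This gives (6) and (7).

The variable $q$ is centered, with variance one and bounded fourth moment. The Paley–Zygmund inequality applied to $q_+$ gives $\Pr(q\ge p)\ge p$ for an absolute $p>0$. Hence $\pi\ge p\Pr(\sqrt2(\mathsf E+\mathsf E')<p)$. The last claim is the small ball bound, applied conditionally on $\mathsf E,\mathsf E'$. ∎

*Proof of Lemma 3.* The function $T$ is even and has a locally Lipschitz gradient. Almost everywhere,
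$$
\nabla^2T=\sqrt2\sum_a\phi'(q_a)A_a+2\sum_a\phi''(q_a)(A_aG)(A_aG)^T. \tag{8}
$$

**The fourth moment.** Let $J_{ab}=\langle A_aG,A_bG\rangle$. By (8), $\|\nabla^2T\|\le2\sqrt2\|(q_a)_a\|+4\|J\|$. We have $\mathbb E\|(q_a)_a\|^2=c$ and
$$
\mathbb E\|J\|^2\le c+2\sum_{a,b}\|A_aA_b\|^2=c+2\|M\|^2 .
$$
Both squared norms are polynomials of degree $4$. Hypercontractivity therefore gives $\|\nabla^2T\|_{L^4}\le CN$. Since $\nabla T$ is odd, it has mean zero. Two applications of the $L^4$ Poincaré inequality give $\|T-\mathbb ET\|_{L^4}\le CN$.

**The variance when $M$ is large.** Put $\bar A=\sum_a\mathbb E\phi'(q_a)A_a$. Since $\mathbb E\phi'(q_a)=\mathbb E|q_a|\le1$, we have $\|\bar A\|\le\sqrt c$. By (6), the second chaos of $T$ is $I_2(\bar A/\sqrt2+M')$, where $M'\succeq2\kappa_0M$. Set $K=1/\kappa_0$. If $\|M\|\ge K\sqrt c$, then
$$
\operatorname{Var}T\ge2\big(2\kappa_0\|M\|-\sqrt c\big)^2\ge2\kappa_0^2\|M\|^2,
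$$
as required.

From now on assume $\|M\|\le K\sqrt c$. By Cauchy–Schwarz, it suffices to find $W$ with $\operatorname{Var}W\lesssim c$ and $\operatorname{Cov}(T,W)\gtrsim c$. We use absolute constants $0<\eta\le\epsilon$, choosing $\epsilon$ in Case 1 and then $\eta$ in Case 2. Let
$$
S_+=\{a:\lambda_{\max}(A_a)>\eta\},\qquad S_-=\{a:\lambda_{\min}(A_a)<-\epsilon\}.
$$

**Case 1: $|S_+|<\eta c$ and $|S_-|<\epsilon c$.** The set $S=\{a:\|A_a\|_{\rm op}\le\epsilon\}$ has at least $(1-2\epsilon)c$ elements. Take $W=\sum_{b\in S}I_6(A_b,A_b,A_b)$, so that $\operatorname{Var}W\le720c$. Put $\psi_b=I_4(A_b,A_b)$ and $C_{ab}=A_aA_bA_a$. Two Gaussian integrations by parts and (8) give
$$
\operatorname{Cov}(T,W)=\sum_{b\in S}\mathbb E\langle\nabla^2T,A_b\rangle\psi_b
=\sqrt2\sum_{b\in S}\mathbb E\phi'(q_b)\psi_b+2\sum_a\mathbb E\phi''(q_a)Y_a,
$$
where $Y_a=\sum_{b\in S}\psi_b\langle G,C_{ab}G\rangle$.

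By (4), $\psi_b=2(q_b^2-1)-4I_2(A_b^2)$. For $b\in S$, the last term has $L^2$ norm $O(\epsilon)$. As $\epsilon\to0$, the variables $q_b$ converge uniformly in distribution to a standard normal $\zeta$, with bounded fourth moments. Hence $\mathbb E\phi'(q_b)\psi_b$ tends uniformly to $4\,\mathbb E\zeta_+(\zeta^2-1)>1.5$. It is at least $1$ for small $\epsilon$.

To bound $Y_a$, write $\langle G,C_{ab}G\rangle=\operatorname{tr}C_{ab}+I_2(C_{ab})$ and apply (5). Every resulting term except the last has $A_b$ as a tensor factor. Since the $A_b$ are orthonormal,
$$
\|Y_a\|_{L^2}\le C\sigma_a+C\sum_{b\in S}\|A_bC_{ab}A_b\|,\qquad
\sigma_a^2=\sum_b\big((\operatorname{tr}C_{ab})^2+\|C_{ab}\|^2\big).
$$
We use three estimates.

- Bessel's inequality gives $\sum_b(\operatorname{tr}C_{ab})^2\le\|A_a^2\|^2\le\|A_a\|_{\rm op}^2$.
- The map $X\mapsto A_aXA_a$ has Frobenius norm one, so $\sum_b\|C_{ab}\|^2\le1$. This sum is also at most $\|A_a\|_{\rm op}^2\langle A_a^2,M\rangle$.
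- For $b\in S$, we have $\|A_bC_{ab}A_b\|\le\|A_bA_a\|\,\|A_b\|_{\rm op}\|A_aA_b\|\le\epsilon\langle A_a^2,A_b^2\rangle$.

Thus $\sigma_a\le\sqrt2$ for all $a$, and $\sigma_a\le\epsilon(1+\langle A_a^2,M\rangle)$ for $a\in S$. Summing gives
$$
\sum_a\|Y_a\|_{L^2}\le C\epsilon(c+\|M\|^2)\le C\epsilon(1+K^2)c .
$$
Since $|\phi''|\le2$, a small enough absolute $\epsilon$ gives $\operatorname{Cov}(T,W)\ge c$.

**Case 2: $|S_+|<\eta c$ and $|S_-|\ge\epsilon c$.** For $b\in S_-$, let $w_b$ be a unit eigenvector for $\lambda_{\min}(A_b)$. Then $Y=\sum_{b\in S_-}w_bw_b^T\preceq M/\epsilon^2$, so
$$
\sum_{b,b'\in S_-}\langle w_b,w_{b'}\rangle^2=\|Y\|^2\le K^2c/\epsilon^4 .
$$
Put $L=2K^2/\epsilon^5$. By Markov's inequality, a set $S\subseteq S_-$ of at least $\epsilon c/2$ indices has $\sum_{b'}\langle w_b,w_{b'}\rangle^2\le L$ for each $b\in S$. The Gram matrix of $(w_bw_b^T)_{b\in S}$ therefore has operator norm at most $L$.

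Take $W=\sum_{b\in S}\mathrm{He}_4(\langle w_b,G\rangle)$, so that $\operatorname{Var}W\le24Lc$. Let $p_{ab}=\frac1{12}\mathbb E\phi(q_a)\mathrm{He}_4(\langle w_b,G\rangle)$. By (7), $p_{bb}\ge\kappa_0\epsilon^2$. For $a\in S_+$, writing $|A_a|=(A_a^2)^{1/2}$, we have
$$
\sum_{b\in S}|p_{ab}|\le\sum_{b\in S}\big\langle|A_a|,w_bw_b^T\big\rangle^2\le L .
$$

For $a\notin S_+$, call an eigenvalue of $A_a$ *small* if its absolute value is at most $\sqrt\eta$, and *large* otherwise. All large eigenvalues are negative. Split the sum in (7) accordingly.

- On pairs of small eigenvalues, $\pi=\pi(0,0)+O(\eta^{1/4})$. The constant part contributes a nonnegative square. By Cauchy–Schwarz, the error is at most $C\eta^{1/4}\|A_aw_b\|^2$.
- Pairs of large eigenvalues contribute nonnegative terms.
- A mixed pair contributes negatively only if its small eigenvalue $\lambda_i$ lies in $(0,\eta]$. Then $|\lambda_i\lambda_j|\le\sqrt\eta\,\lambda_j^2$, so these pairs contribute at least $-2\sqrt\eta\|A_aw_b\|^2$.

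Hence $p_{ab}\ge-C\eta^{1/4}\|A_aw_b\|^2$ for $a\notin S_+$. Also $\sum_a\sum_{b\in S}\|A_aw_b\|^2\le\langle M,Y\rangle\le K^2c/\epsilon^2$. Altogether,
$$
\tfrac1{12}\operatorname{Cov}(T,W)\ge c\left(\tfrac12\kappa_0\epsilon^3-\eta L-C\eta^{1/4}K^2/\epsilon^2\right).
$$
For a small enough absolute $\eta$, this is at least $\kappa_0\epsilon^3c/4$.

**Case 3: $|S_+|\ge\eta c$.** For $b\in S_+$, let $w_b$ be a unit eigenvector for $\lambda_{\max}(A_b)$. Now $Y=\sum_{b\in S_+}w_bw_b^T\preceq M/\eta^2$. Take
$$
W=\sum_{b\in S_+}e^{-t^2/2}\cosh(t\langle w_b,G\rangle).
$$
Then
$$
\operatorname{Var}W=\sum_{b,b'}\big(\cosh(t^2\langle w_b,w_{b'}\rangle)-1\big)\le\cosh(t^2)\|Y\|^2\le\cosh(t^2)K^2c/\eta^4 .
$$
Since $T$ is even, $\operatorname{Cov}(T,W)=\sum_{b\in S_+}\big(\mathbb ET(G+tw_b)-\mathbb ET(G)\big)$.

The function $\phi'(q_a)\langle A_aw_b,G\rangle$ is odd and has mean zero. Convexity of $\phi$ therefore gives
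$$
\mathbb E\phi(q_a(G+tw_b))-\mathbb E\phi(q_a)-\frac{t^2}{\sqrt2}\langle w_b,A_aw_b\rangle\,\mathbb E\phi'(q_a)\ge0 .
$$
For $a=b$, Jensen's inequality bounds the same expression below by $\eta^2t^4/2-1-t^2$. For $t$ large enough that this is positive, summing over $a$ and $b$ gives
$$
\operatorname{Cov}(T,W)\ge\eta c\big(\eta^2t^4/2-1-t^2\big)-t^2\|\bar A\|\,\|Y\| .
$$
Since $\|\bar A\|\|Y\|\le Kc/\eta^2$, a large enough absolute $t$ makes this at least $c$. The three cases are exhaustive. ∎

### B.3 Proof of Theorem 1

We first turn moment bounds into a bound on power. Let $\tau$ be the bootstrap threshold computed from $T(G^1),\dots,T(G^B)$. It is independent of $G$, and exchangeability gives $\Pr(T(G)>\tau)\le\alpha$.

**Lemma 8.** *Let $T$ be even, with $\operatorname{Var}T(G)\ge\kappa N^2$ and $\|T(G)-\mathbb ET(G)\|_{L^4}\le N/\kappa$ for some $N>0$. Suppose that*
$$
T(G+\Theta)\le T(G)+D(G)+R(G),
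$$
*where $D$ is odd, $R\ge0$ and $\mathbb ER\le\delta'N$. If $\alpha$ and $\delta'$ are small enough in terms of $\kappa$, then $\Pr(T(G+\Theta)<\tau)>\alpha$.*

*Proof.* Put $X=T(G)-\mathbb ET(G)$. Hölder's inequality gives $\mathbb EX_+=\mathbb EX_-\gtrsim_\kappa N$. By Paley–Zygmund, there is $p=p(\kappa)\in(0,1)$ with $\Pr(X\ge pN)\ge p$ and $\Pr(X\le0)\ge p$.

Independence of $\tau$ gives $\Pr(\tau<\mathbb ET(G)+pN)\le\alpha/p$. The symmetry $G\mapsto-G$ gives $\Pr(X\le0,D\le0)\ge p/2$. Markov's inequality gives $\Pr(R\ge pN)\le\delta'/p$. Hence
$$
\Pr(T(G+\Theta)<\tau)\ge p/2-(\alpha+\delta')/p .
$$
For $\alpha,\delta'\le p^2/8$, this is at least $p/4>\alpha$. ∎

*Proof of Theorem 1.* Power is an average over the training sample. For each $n$ we may therefore fix a deterministic choice of kernels, weights and signs, losing at most $1/n$ in power. Pass to a subsequence with a constant number of kernels, which we may call $c$. An identically zero statistic never rejects. Otherwise apply Lemma 6. By the portmanteau theorem, the conclusion of Lemma 8 rules out detection, so it remains to check its hypotheses.

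Put $\theta=\|\Theta\|_{\rm op}^2$ and suppose that the claimed bound fails, with $\delta\le1$. Write
$$
q_a(G+\Theta)=q_a+o_a+s_a,\qquad o_a=\sqrt2\langle A_a\Theta,G\rangle,\qquad s_a=\langle\Theta,A_a\Theta\rangle/\sqrt2 .
$$
Here $q_a=q_a(G)$ is even and $o_a$ is odd. Lemma 2(1) gives $\|s\|\le\sqrt c\,\theta$.

**Rule (S).** Take $N=1$, $D=o_1$ and $R=|s_1|\le\delta$. The moment hypotheses follow from hypercontractivity.

**Rule (Q).** We have $\operatorname{Cov}(I_4(A,A),I_4(A',A'))=8\langle A,A'\rangle^2+16\operatorname{tr}(AA'AA')$. Together with (4), this gives
$$
\operatorname{Var}\sum_aw_aq_a^2=2\sum_aw_a^2+8\|M_w\|^2+4\sum_{a,b}w_aw_b\operatorname{tr}(A_aA_bA_aA_b).
$$
Since $|\operatorname{tr}(A_aA_bA_aA_b)|\le\langle A_a^2,A_b^2\rangle$,
$$
2\sum_aw_a^2+4\|M_w\|^2\le\operatorname{Var}\sum_aw_aq_a^2\le2\sum_aw_a^2+12\|M_w\|^2. \tag{9}
$$
Let $N$ be the standard deviation, so that $N\ge\max(1,2\|M_w\|)$. Hypercontractivity bounds the fourth moment. Take
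$$
D=2\sum_aw_aq_ao_a,\qquad R=2\Big|\sum_aw_aq_as_a\Big|+\sum_aw_a(o_a+s_a)^2 .
$$
The $q_a$ are orthonormal in $L^2$. By Lemma 2(2) and $\theta<\delta/c$,
$$
\mathbb ER\le2\|s\|+\|s\|^2+2c\theta\|M_w\|\le4\delta N .
$$

**Rules (M) and (D).** Take $N=\sqrt c+\|M\|$. For (M), the moment hypotheses follow from (9) and hypercontractivity. For (D), they are Lemma 3.

Both $\phi(t)=t^2$ and $\phi(t)=t_+^2$ satisfy $\phi(x+y)\le\phi(x)+\phi'(x)y+y^2$ and $|\phi'(x)|\le2|x|$. Take
$$
D=\sum_a\phi'(q_a)o_a,\qquad R=\Big|\sum_a\phi'(q_a)s_a\Big|+\sum_a(o_a+s_a)^2 .
$$
By Lemma 2(3) and $\theta<\delta c^{-3/4}$,
$$
\mathbb ER\le2\sqrt c\,\|s\|+\|s\|^2+2\langle\Theta,M\Theta\rangle\le2c\theta+c\theta^2+4c^{3/4}\theta N\le7\delta N .
$$
In each case Lemma 8 applies once $\alpha_0$ and $\delta$ are small absolute constants. ∎

### B.4 Proof of Theorem 4

Take both alphabets of size $d+1$, so that $Z$ is $d\times d$. Since $B\ge1/\alpha$, the test rejects whenever its statistic exceeds all bootstrap values. By Lemma 6 and the portmanteau theorem, it suffices to prove
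$$
\Pr\Big(T(G+\Theta_{r,\mu})>\max_{b\le B}T(G^b)\Big)\ge1-\alpha. \tag{10}
$$
Each argument below works for all sufficiently large $\mu$, so one $\mu$ serves for all four rules.

**From products to kernels.** If $\Gamma$ is positive definite, then $1+u(x)^T\Gamma u(x')$ is a strictly positive definite kernel with matrix $\Gamma$. For arbitrary symmetric $\Gamma,\Lambda$ and large $t$, the products
$$
(\Gamma+tI)\otimes(\Lambda+tI),\qquad(\Gamma+tI)\otimes I,\qquad I\otimes(\Lambda+tI),\qquad I\otimes I \tag{11}
$$
have positive definite factors. They span the same space as $\Gamma\otimes\Lambda$, $\Gamma\otimes I$, $I\otimes\Lambda$ and $I\otimes I$. Thus $J$ symmetric products cost at most $3J+1$ kernels.

**Rule (S).** Let $(S_j)$ be an orthonormal basis of the symmetric $r\times r$ matrices. The operator $\sum_jS_j\otimes S_j$ costs at most $4r^2$ kernels. Write the leading $r\times r$ block of $Z$ as $Z_0=zI/\sqrt r+Z^\circ$, with $Z^\circ$ traceless. The quadratic form of this operator is
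$$
\tfrac12\big((\operatorname{tr}Z_0)^2+\operatorname{tr}(Z_0^2)\big)=\tfrac12\big((r+1)z^2+\operatorname{tr}((Z^\circ)^2)\big).
$$
The last trace has variance $2(r^2-1)$, and its law does not depend on $\mu$. After a common centering and scaling, the statistic is $z^2+O_P(1)$, uniformly in $r$. This proves (10) for large $\mu$.

**The forms (3).** Define a linear map $\iota$ from $\mathbb R^{m\times r}$ to symmetric $d\times d$ matrices by
$$
\iota(E_{ij})=e_{r+i}e_j^T+e_je_{r+i}^T .
$$
The operators
$$
A_{il}=\frac1{2\sqrt r}\sum_{j\le r}\iota(E_{ij})\otimes\iota(E_{lj})
$$
are orthonormal and traceless. Expanding $\langle Z,A_{il}Z\rangle/\sqrt2$ gives exactly $q_{il}$ in (3).

**Rule (Q).** Take $m=1$ and $T=q_{11}^2$, which costs at most $3r+1$ kernels. Under the null, $q_{11}$ has variance one. Under the alternative it gains the term $\mu Z_{r+1,r+1}/\sqrt2$, where $Z_{r+1,r+1}$ is standard normal. This proves (10) for large $\mu$.

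**Rules (M) and (D).** These rules use the whole span of the kernels, including directions outside the span of the $A_{il}$. We arrange for those directions to behave like independent Gaussian noise. Set $m=\lceil r^{1/k}\rceil\le r$, $p=r/3$ and $R=R(m,p)$. Since $\omega(k)<4$, for large $r$ we have
$$
18R+1\le m^4\le16r^{4/k}.
$$

*Step 1: two algorithms whose spans share only the outputs.* For $X\in\mathbb R^{r\times r}$, put
$$
e_{il}(X)=\sum_{j,j'}X_{jj'}E_{ij}\otimes E_{lj'} .
$$
Every element of $\mathbb R^{m\times r}\otimes\mathbb R^{m\times r}$ has a unique expression $\sum_{i,l}e_{il}(X_{il})$. Let $\mathcal U=\operatorname{span}\{e_{il}(I)\}$.

Decompose $\mathbb R^r$ as a direct sum of three $p$-dimensional subspaces. Write each associated projection as $\Pi=PQ^T$, with $P,Q\in\mathbb R^{r\times p}$ and $Q^TP=I$. Take the $R$ elementary tensors in the definition of $R(m,p)$. Multiply their first factors on the right by $P^T$, and their second factors by $Q^T$. The new span contains every $e_{il}(\Pi)$, and all its elements satisfy $X_{il}=\Pi X_{il}\Pi$.

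Adding the spans for the three projections gives a space spanned by $3R$ elementary tensors. It contains $\mathcal U$, and all its coefficient matrices $X_{il}$ preserve each of the three subspaces.

Identify $\mathbb R^r$ with $(\mathbb R^p)^3$. Let $\mathcal V_1$ be the space obtained from the three coordinate blocks. Let $\mathcal V_2$ be obtained from
$$
\{(x,x,x)\},\qquad\{(x,Sx,S'x)\},\qquad\text{and any complement of their sum},
$$
where $S=\operatorname{diag}(2,\dots,p+1)$ and $S'$ is the cyclic shift. The first two subspaces meet only at zero.

A matrix preserving all these subspaces is block diagonal, with three equal blocks that commute with $S$ and $S'$. It is therefore scalar. Hence
$$
\mathcal V_1\cap\mathcal V_2=\mathcal U. \tag{12}
$$

*Step 2: making the other directions small in operator norm.* Let $h$ be a large even integer and $d=r+m+mrh$. Divide the last $mrh$ coordinates into $mr$ blocks of size $h$. Let $\iota'(E_{ij})$ be diagonal and supported on block $(i,j)$, with half its entries there equal to $h^{-1/2}$ and half equal to $-h^{-1/2}$. The maps $\iota/\sqrt2$ and $\iota'$ are isometries onto orthogonal spaces of traceless matrices. Define
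$$
\mathcal V=\big((\iota'+h^{-1}\iota)\otimes\iota\big)\mathcal V_1+(\iota'\otimes\iota)\mathcal V_2 .
$$
This space is spanned by $6R$ symmetric products. Subtracting the two images of $\mathcal U$ shows that it contains $\mathcal U'=(\iota\otimes\iota)\mathcal U=\operatorname{span}(A_{il})$. The small parameter plays a role similar to that in border rank constructions [13].

Every $A\in\mathcal V$ orthogonal to $\mathcal U'$ has the form
$$
A=(\iota'\otimes\iota)(v_1+v_2)+h^{-1}(\iota\otimes\iota)v_1,\qquad v_1\in\mathcal V_1\cap\mathcal U^\perp,\quad v_2\in\mathcal V_2 .
$$
The two terms are orthogonal, so $\|A\|\ge\|v_1+v_2\|$. By (12), $\|v_1\|\le C'\|v_1+v_2\|$. Here and below, $C'$ may depend on $\mathcal V_1,\mathcal V_2$ but not on $h$. Since $\|\iota'(E_{ij})\|_{\rm op}=h^{-1/2}$, we obtain
$$
\|A\|_{\rm op}\le C'h^{-1/2}\|A\|. \tag{13}
$$

Now apply (11) to the $6R$ products. This adds operators of the types $\Gamma\otimes I$, $I\otimes\Lambda$ and $I\otimes I$, with $\Gamma,\Lambda$ traceless. The three types are orthogonal to each other and to $\mathcal V$. Each has operator norm at most $d^{-1/2}$ times its Frobenius norm. Thus (13) holds on the orthogonal complement of $\mathcal U'$ in the enlarged span $\mathcal W$.

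Choose a basis of $\mathcal W$ from the resulting kernels. It has $c\le18R+1\le m^4$ elements, and its $\Sigma$ is nonsingular.

*Step 3: the limit as $h\to\infty$.* We claim that, for large $h$, inequality (10) holds for every orthonormal basis of $\mathcal W$. This covers every sign vector.

Suppose the claim fails along a sequence $h\to\infty$. Each offending basis is an orthogonal transform $O_h$ of a basis that begins with the $A_{il}$. Pass to a subsequence on which $c$ is constant and $O_h\to O$.

If $\|A\|$ and $\|w\|$ stay bounded and $\|A\|_{\rm op}\to0$, diagonalizing $A$ gives
$$
\mathbb E\exp\big(\mathrm i\langle w,G\rangle+\mathrm iI_2(A)/\sqrt2\big)=\exp\big(-\tfrac12\|w\|^2-\tfrac12\|A\|^2\big)+o(1).
$$
Shifting $G$ by $\Theta_{r,\mu}$ changes this quadratic form by $o(1)$ in $L^2$. By (13), the vector $(q_a)_a$ therefore converges in distribution, under both hypotheses, to
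$$
q=O\big((q_{il})_{i,l},\,\zeta\big).
$$
Here $\zeta$ is standard normal in dimension $c-m^2$ and independent of the leading $(r+m)\times(r+m)$ block of $Z$.

*Step 4: power in the limit.* Condition on $z$ and on $X=(Z_{r+i,j})_{i\le m,\,j\le r}$. By (3), the columns $(q_{il})_i$ are then independent centered Gaussian vectors with covariance $(z^2I+XX^T/r)/2$. Thus $q$ is conditionally centered Gaussian, and its covariance $\Xi$ satisfies
$$
\operatorname{tr}\Xi=c-m^2+\frac{m^2z^2}2+\frac{m\|X\|^2}{2r},\qquad
\|\Xi\|_{\rm op}\le1+z^2+\frac{\|X\|_{\rm op}^2}r .
$$
The conditional mean of $T$ is $\nu\operatorname{tr}\Xi$, with $\nu=1$ for (M) and $\nu=1/2$ for (D). By the Poincaré inequality, its conditional variance is at most $4\|\Xi\|_{\rm op}\operatorname{tr}\Xi$.

We have $\mathbb E\|X\|^2=mr$ and $\mathbb E\|X\|_{\rm op}\le\sqrt m+\sqrt r\le2\sqrt r$. Also $z=\mu+O_P(1)$ and $c\le m^4$. For $m\ge\mu$, Chebyshev's inequality gives
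$$
\frac{T-\nu(c-m^2)}{m^2}=\frac{\nu\mu^2}2+O_P(1+\mu),
$$
uniformly in $\mu,m,r,c$ and $O$. The bootstrap values satisfy the same formula with $\mu=0$.

Choose $\mu$ large in terms of $\alpha$ and $B$, and then $r$ large enough that $m\ge\mu$. In the limit, the observed statistic exceeds all $B$ bootstrap values with probability at least $1-\alpha/2$. This event is open, so the portmanteau theorem contradicts the assumed failure of (10). The claim in Step 3 follows, and with it the theorem. ∎
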